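\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\lfp}{\mathrm{lfp}}
\newcommand{\KK}{\mathrm{KK}}
\newcommand{\ST}{\mathrm{ST}}
\newcommand{\WF}{\mathrm{WF}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}

\title{Splitting an operator without strata:\\
Modularity conditions for approximations on product lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vennekens, Gilis and Denecker proved that the Kripke-Kleene, stable and well-founded fixpoints of an approximation on a product lattice are determined by its components, provided that the factors depend on each other along a well-founded order. We replace this hypothesis by weaker ones that are necessary and sufficient, in two senses. First, for products of arbitrary complete lattices, we characterize the approximations that split and continue to split when each factor is rewritten locally. For finitely many factors, the only obstacles are certain cycles of dependencies that are all active at one point. Second, for powerset lattices, we characterize the signed dependency graphs that guarantee splitting over a given family of modules, with attention restricted to consistent pairs in the Kripke-Kleene and well-founded cases. The graph may be infinite and the modules may overlap. In particular, a dependency graph guarantees that the three-valued well-founded semantics of finite normal logic programs splits over a partition exactly when no simple cycle with an even number of negations passes through two modules.
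\end{abstract}

\section{Introduction}

Large descriptions are written in parts, and these parts tend to refer to each other. Consider how an organization draws up its budget. Each department works out the least amount that it needs, taking the plans of the others as given. If requests between departments flow in one direction only, these minimal plans add up to a minimal budget. Otherwise, something can go wrong. Two departments may each maintain an activity whose only purpose is to serve the other. Neither of them can be faulted, and yet the budget is too large. Not every mutual dependency has this effect, and it is natural to ask which ones do.

We study this question for logics with a fixpoint semantics. Say that a theory \emph{splits} if an interpretation is a model of it precisely when the restriction of this interpretation to each module is a model of that module, given the values of everything else. For knowledge representation, this property means that the modules can be understood one at a time. For computation, it means that a candidate model can be checked by independent local tests.

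The standard algebraic result on this subject is due to \citet[Theorem 3.11 and Corollary 3.12]{VGD}. It is formulated in approximation theory \citep{DMT}, and it states that every \emph{stratifiable} approximation splits with respect to Kripke-Kleene, stable and well-founded fixpoints. Stratifiability requires a fixed well-founded order on the modules, such that no module depends on anything but itself and lower modules. Later algebraic work has kept this requirement. \citet{BCF} treat grounded fixpoints of stratifiable operators, \citet{KHS} apply the theorem to fuzzy programs, and the conditional independence of \citet{Hey} amounts to a stratification with two incomparable strata above a common one. Some restriction is needed: \citet{CE} show that the usual rule for solving two mutually recursive equations one after the other fails for well-founded fixpoints. On the other hand, two-valued stable models of logic programs are known to tolerate negative cycles between modules \citep{OJ,FLLP,HL}. Stratifiability is therefore not the true boundary.

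We determine this boundary in two ways.
\begin{itemize}
\item Theorem~\ref{th:A} concerns approximations on products of arbitrary complete lattices, with the factors as modules. For each of the three kinds of fixpoint, we define a condition, \emph{separability}, which is strictly weaker than stratifiability. It holds if and only if the approximation and all its \emph{variants} split, where a variant is any approximation obtained by rewriting the modules internally. For finitely many modules, it is also equivalent to the absence of certain cycles of dependencies, all active at a single point of the lattice.
\item Theorem~\ref{th:B} concerns powerset lattices, where we can look inside the modules. For any signed dependency graph and any cover of the atoms by modules, it says exactly when all approximations with these dependencies split. For Kripke-Kleene and well-founded fixpoints, this is a statement about consistent pairs. Both can then be split across odd cycles. If modules overlap, there are even graphs that guarantee splitting for the well-founded fixpoint but not for the Kripke-Kleene fixpoint.
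\end{itemize}
In both theorems, necessity refers to a family of operators, since a single operator may split by accident. Also, without an order on the modules, one can no longer expect to construct a model in a single bottom-up pass. The well-founded fixpoint can still be constructed by solving modules repeatedly (Corollary~\ref{cor:iter}).

Section~\ref{sec:prel} recalls the necessary background. Section~\ref{sec:main} develops the algebraic theory and proves the two theorems. Section~\ref{sec:app} applies them to logic programming and compares the outcome with earlier results.

\section{Preliminaries}\label{sec:prel}

\subsection{Orders and lattices}

All lattices in this paper are complete, with least element $\bot$ and greatest element $\top$. An element $x$ is a \emph{prefixpoint} of an operator $O$ if $O(x)\le x$. A monotone operator has a least fixpoint $\lfp(O)$, which is also its least prefixpoint \citep{Tar} and is reached by transfinite iteration from $\bot$. Hence, if $O$ and $O'$ are monotone and $O\le O'$ pointwise, then $\lfp(O)\le\lfp(O')$. A fixpoint $x$ of an arbitrary operator $O$ is \emph{grounded} if $O(x\wedge v)\le v$ implies $x\le v$ for all $v$ \citep{BVD}.

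\subsection{Approximation theory}

We write elements of $L^2$ as $z=(z^1,z^2)$ and call $z^1$ the lower and $z^2$ the upper bound. The \emph{precision order} is given by $w\le_p z$ iff $w^1\le z^1$ and $z^2\le w^2$. A pair $z$ is \emph{consistent} if $z^1\le z^2$ and \emph{exact} if $z^1=z^2$. As in \citet{VGD}, an \emph{approximation} is any $\le_p$-monotone operator $A=(A^1,A^2)$ on $L^2$. It is \emph{symmetric} if $A^2(x,y)=A^1(y,x)$ for all $x,y$.

The \emph{Kripke-Kleene fixpoint} $\KK(A)$ is the least fixpoint of $A$. The \emph{stable fixpoints} of $A$ are the fixpoints of the $\le_p$-monotone operator
\[
\C_A(x,y)=\bigl(\lfp(A^1(\cdot,y)),\ \lfp(A^2(x,\cdot))\bigr).
\]
They are fixpoints of $A$, and the least of them is the \emph{well-founded fixpoint} $\WF(A)$. For symmetric $A$, both $\KK(A)$ and $\WF(A)$ are consistent \citep{DMT}. We let $\sigma$ range over $\KK$, $\ST$ and $\WF$, and speak of $\sigma$-fixpoints. The following rule will be used several times:
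\begin{equation}\label{eq:rule}
\text{if } A^1(x,y)\le x \text{ and } y\le\lfp(A^2(x,\cdot)), \text{ then } \WF(A)\le_p(x,y).
\end{equation}
It holds because such a pair is a prefixpoint of $\C_A$.

\section{Separation of operators}\label{sec:main}

Section~\ref{sec:prod} defines components without reference to an order. Section~\ref{sec:op} treats plain operators, and Section~\ref{sec:approx} proves our first theorem on approximations. Section~\ref{sec:pow} then turns to powerset lattices.

\subsection{Product lattices}\label{sec:prod}

Let $L=\bigotimes_{i\in I}L_i$ be a product of lattices, ordered pointwise. We identify $L^2$ with $\bigotimes_{i\in I}L_i^2$. For elements $w,z$ of a product, $\Delta(w,z)$ is the set of indices at which they differ. For $M\subseteq I$, we write $x|_M$ for the restriction of $x$ to $M$, and $x[M:a]$ for the result of replacing this restriction by $a$. The \emph{component} of an operator $O$ for $M$ at $x$ is the operator
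\[
O_M^x(a)=O(x[M:a])|_M .
\]
For $M=\{i\}$, we write $x[i:a]$ and $O_i^x$. Components of monotone operators are monotone, so components of approximations are approximations.

\begin{definition}
Let $\M$ be a family of subsets of $I$, called \emph{modules}, which covers $I$. A pair $z$ is a \emph{local $\sigma$-fixpoint} of an approximation $A$ if $z|_M$ is a $\sigma$-fixpoint of $A_M^z$ for each $M\in\M$. We say that $A$ \emph{$\sigma$-splits} over $\M$ if its $\sigma$-fixpoints are precisely its local $\sigma$-fixpoints.
\end{definition}

Locally least and locally grounded fixpoints of an operator are defined in the same way. Clearly, $x$ is a fixpoint of $O$ iff each $x|_M$ is a fixpoint of $O_M^x$. Note also that $(A_M^z)^1(\cdot,z^2|_M)$ is the component of $A^1(\cdot,z^2)$ for $M$ at $z^1$, and likewise for upper bounds. Therefore, $z$ is a local stable fixpoint iff $z^1$ is a locally least fixpoint of $A^1(\cdot,z^2)$ and $z^2$ is a locally least fixpoint of $A^2(z^1,\cdot)$.

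One half of splitting needs no hypothesis at all.

\begin{proposition}\label{pr:down}
For every cover $\M$, grounded fixpoints are locally grounded, the least fixpoint of a monotone operator is locally least, and every $\sigma$-fixpoint of an approximation is a local $\sigma$-fixpoint.
\end{proposition}

\begin{proof}
Let $M\in\M$. If $x$ is grounded and $O_M^x(x|_M\wedge b)\le b$, then $v=\top[M:b]$ satisfies $O(x\wedge v)\le v$. Hence $x|_M\le b$.

Next, let $x=\lfp(O)$ and $a=\lfp(O_M^x)$, so that $a\le x|_M$. For $u=x[M:a]$, we have $O(u)|_M=a$ and $O(u)\le O(x)=x$. So $u$ is a prefixpoint, which gives $x\le u$ and $a=x|_M$. This also settles the cases $\sigma=\KK$ and $\sigma=\ST$.

Finally, let $z=\WF(A)$ and $a=\WF(A_M^z)$. As $z|_M$ is stable for $A_M^z$, we have $a\le_p z|_M$. Put $u=z[M:a]$. As before, $A^1(u)\le u^1$. Let $t=\lfp(A^2(u^1,\cdot))$. From $u^1\le z^1$ we get $z^2\le t$, and therefore
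\[
(A_M^z)^2(a^1,t|_M)=A^2(u^1,z^2[M:t|_M])|_M\le A^2(u^1,t)|_M=t|_M .
\]
Since $a$ is stable, $a^2\le t|_M$. Thus $u^2\le t$, and \eqref{eq:rule} yields $z\le_p u$, i.e.~$a=z|_M$.
\end{proof}

Until Section~\ref{sec:pow}, the modules are the singletons $\{i\}$. Any partition can be brought into this form by grouping factors. An operator $O$ is \emph{stratifiable} if $I$ has a well-founded partial order $\preceq$ such that $O(x)(i)$ depends only on the $x(j)$ with $j\preceq i$. In that case, our components are those of \citet{VGD}, and their main result says that stratifiable approximations $\sigma$-split for all three $\sigma$.

\subsection{Operators on product lattices}\label{sec:op}

Suppose that $O$ is stratifiable and $w\ne z$. If $i$ is minimal in $\Delta(w,z)$, then $O_i^w=O_i^z$. We keep only a small part of this property. In particular, the choice of $i$ need not follow any fixed order.

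\begin{definition}
An operator $O$ on $L$ is \emph{separable} if for all $w<z$ there is an $i\in\Delta(w,z)$ with $O_i^z(w(i))\le O_i^w(w(i))$.
\end{definition}

For monotone $O$, this inequality is equivalent to equality.

\begin{proposition}\label{pr:sep}
If $O$ is separable, its locally grounded fixpoints are grounded. If $O$ is also monotone, its only locally least fixpoint is $\lfp(O)$.
\end{proposition}

\begin{proof}
Let $z$ be locally grounded and $O(z\wedge v)\le v$. If $w=z\wedge v$ differs from $z$, there is an $i\in\Delta(w,z)$ with $O_i^z(z(i)\wedge v(i))\le O(w)(i)\le v(i)$. This gives $z(i)\le v(i)$, contradicting $i\in\Delta(w,z)$.

Now let $z$ be locally least and $w=\lfp(O)$, so that $w\le z$. If $w\ne z$, there is an $i$ for which $w(i)$ is a prefixpoint of $O_i^z$ strictly below $z(i)$. This is impossible.
\end{proof}

When separability fails, each index in $\Delta(w,z)$ reacts to a simultaneous change of all the others. The next proposition extracts from this a cycle in which each index reacts to a change of just one other index, and all of them do so at the same point. It is stated in the generality needed for approximations. The idea of passing to a minimal subcube comes from the theory of Boolean networks \citep{Ric}.

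\begin{proposition}\label{pr:cyc}
Let $w<z$ be elements of a product lattice, with $\Delta=\Delta(w,z)$ finite. For each $i\in\Delta$, let $w(i)\le r_i\le z(i)$, and let $g_i$ be a monotone map from this lattice to a poset, such that $g_i(w[i:r_i])\ne g_i(z[i:r_i])$. Then there are a set $C\subseteq\Delta$ with $|C|\ge2$, a cyclic permutation $i\mapsto i^+$ of $C$, an element $e$, and values $d_i\in\{w(i),z(i)\}$, such that for all $i\in C$,
\[
e(i)=r_i\qquad\text{and}\qquad g_{i^+}(e[i:d_i])\ne g_{i^+}(e).
\]
\end{proposition}

\begin{proof}
Put $\theta_i=g_i(w[i:r_i])$. For $J\subseteq\Delta$, let $u_J$ agree with $z$ on $J$ and with $w$ elsewhere. Say that $J$ \emph{triggers} $i$ if $g_i(u_J[i:r_i])>\theta_i$. This property passes to supersets of $J$ and does not depend on whether $i\in J$. Call a pair $(J,C)$ of disjoint subsets of $\Delta$ \emph{good} if $C$ is non-empty, $J$ triggers no element of $C$, and $J\cup C$ triggers all of them. The pair $(\emptyset,\Delta)$ is good. Choose a good pair with $|C|$ minimal. Then $|C|\ge2$.

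For each $i\in C$, the pair $(J\cup\{i\},C\setminus\{i\})$ is not good. So $J\cup\{i\}$ triggers some $i^+\in C\setminus\{i\}$. The map $i\mapsto i^+$ has a cycle $C'$, and $(J,C')$ is good. Hence $C'=C$.

The pair $(J,C\setminus\{i\})$ is not good either. So the set $J_i=J\cup(C\setminus\{i\})$ fails to trigger some element of $C$. It triggers $k^+$ for each $k\in C\setminus\{i\}$, and therefore it does not trigger $i^+$.

Let $e$ take the value $r_i$ at each $i\in C$ and agree with $u_J$ elsewhere. For $i\in C$ and $j=i^+$, we have
\[
w[j:r_j]\le e[i:w(i)]\le u_{J_i}[j:r_j]
\qquad\text{and}\qquad
u_{J\cup\{i\}}[j:r_j]\le e[i:z(i)].
\]
Consequently, $g_j(e[i:w(i)])=\theta_j<g_j(e[i:z(i)])$. At least one of these two values differs from $g_j(e)$, and we choose $d_i$ accordingly.
\end{proof}

\subsection{Approximations on product lattices}\label{sec:approx}

Each kind of fixpoint has its own form of separability. Let $A$ be an approximation on $L^2$, let $w<_p z$, and let $i\in\Delta(w,z)$. A \emph{test} at $i$ is a pair $(s,r)$ with $s\in\{1,2\}$ and $r\in L_i^2$. The index $i$ \emph{passes} this test if
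\[
A^s(w[i:r])(i)=A^s(z[i:r])(i).
\]
The \emph{$\KK$-tests} are $(1,w(i))$ and $(2,w(i))$. The \emph{$\WF$-tests} are $(1,w(i))$ and all $(2,(w^1(i),t))$ with $z^2(i)\le t\le w^2(i)$.

\begin{definition}
For $\sigma\in\{\KK,\WF\}$, an approximation $A$ is \emph{$\sigma$-separable} if for all $w<_p z$, some $i\in\Delta(w,z)$ passes all $\sigma$-tests. It is \emph{$\ST$-separable} if all operators $A^1(\cdot,y)$ and $A^2(x,\cdot)$ are separable.
\end{definition}

So $\KK$-separability is just separability of $A$ as an operator on $\bigotimes_i L_i^2$. A stratifiable approximation is $\WF$-separable, because a minimal index of $\Delta(w,z)$ passes every test.

\begin{proposition}\label{pr:suff}
A $\WF$-separable approximation is $\KK$-separable and $\ST$-separable. For each $\sigma$, a $\sigma$-separable approximation $\sigma$-splits.
\end{proposition}

\begin{proof}
Every $\KK$-test is a $\WF$-test. For $x<x'$, the test $(1,w(i))$ with $w=(x,y)$ and $z=(x',y)$ is the separability condition for $A^1(\cdot,y)$. For $y<y'$, the test $(2,z(i))$ with $w=(x,y')$ and $z=(x,y)$ is the separability condition for $A^2(x,\cdot)$. This proves the first statement.

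For $\KK$ and $\ST$, the second statement follows from Propositions~\ref{pr:down} and~\ref{pr:sep}. Let $A$ be $\WF$-separable and let $z$ be a local $\WF$-fixpoint. Then $z$ is locally stable, and hence stable. So $w=\WF(A)\le_p z$. Suppose that $w\ne z$, and let $i\in\Delta(w,z)$ pass all $\WF$-tests. Put $E=A_i^w$ and $F=A_i^z$. Then $w(i)$ is stable for $E$ by Proposition~\ref{pr:down}, and the tests give $F(w(i))=E(w(i))=w(i)$.

Let $t=\lfp(F^2(w^1(i),\cdot))$. We have $t\le w^2(i)$, since $w(i)$ is a fixpoint of $F$. We also have $z^2(i)\le t$, since $z(i)$ is stable for $F$ and $w^1(i)\le z^1(i)$. The test for this $t$ therefore applies, and shows that $E^2(w^1(i),t)=t$. By stability of $w(i)$, we get $w^2(i)\le t$. Now \eqref{eq:rule} gives $z(i)=\WF(F)\le_p w(i)$, contradicting $w(i)<_p z(i)$.
\end{proof}

To illustrate, let $I$ be finite with at least two elements, let $L_i=[0,1]$, and consider a symmetric approximation with
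\[
A^1(x,y)(i)=h_i\bigl(x(i),\ \textstyle\min_j x(j),\ y\bigr),
\]
where $h_i$ is monotone in its first two arguments and anti-monotone in the third. In general, each index depends both positively and negatively on all others, and the factors, being chains, cannot be decomposed further. Nevertheless, $A$ is $\ST$-separable. Indeed, given $x<x'$, choose $i\in\Delta(x,x')$ with $x(i)$ least; then $x$ and $x'[i:x(i)]$ have the same minimum. The same choice shows that an approximation is $\WF$-separable whenever $A(x,y)(i)$ is a function of $x(i)$, $y(i)$ and $\min_j x(j)$. (If the lower bounds of $w$ and $z$ agree, any index in $\Delta(w,z)$ will do.) All three conditions are thus strictly weaker than stratifiability.

We now show in which sense they cannot be weakened further. Stratifiability only limits the flow of information between modules, and is not affected by what a module does internally. The following notion captures such internal changes.

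\begin{definition}
Let $L'=\bigotimes_{i\in I}L'_i$, and let $c_i^1,c_i^2:L'_i\to L_i$ be monotone maps. Let $c:(L')^2\to L^2$ apply the $c_i^1$ to lower bounds and the $c_i^2$ to upper bounds. An approximation $B$ on $(L')^2$ is a \emph{variant} of $A$ if, for some such $c$ and all $i$ and $s$, the value $B^s(u)(i)$ is a function of $u(i)$ and $A^s(c(u))(i)$.
\end{definition}

In a variant, each module may have a new state space and new internal rules, but it learns about other modules only through $A$. Variants need not be symmetric. Each approximation is a variant of itself, and variants of stratifiable approximations are stratifiable.

\begin{proposition}\label{pr:var}
Every variant of a $\sigma$-separable approximation is $\sigma$-separable.
\end{proposition}

\begin{proof}
Let $B$ be a variant of $A$, let $\sigma\in\{\KK,\WF\}$, and let $w<_p z$ in $(L')^2$. If $c(w)=c(z)$, every index in $\Delta(w,z)$ passes every test. Otherwise $c(w)<_p c(z)$, and some $i\in\Delta(c(w),c(z))\subseteq\Delta(w,z)$ passes all $\sigma$-tests for $A$. The map $c$ turns each $\sigma$-test for $w,z$ at $i$ into a $\sigma$-test for $c(w),c(z)$. Hence $i$ passes all $\sigma$-tests for $B$. For $\sigma=\ST$, apply the same two cases to $B^1(\cdot,y)$ and $A^1(\cdot,c^2(y))$, and to $B^2(x,\cdot)$ and $A^2(c^1(x),\cdot)$.
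\end{proof}

\begin{proposition}\label{pr:nec}
If $A$ is not $\sigma$-separable, some variant of $A$ does not $\sigma$-split.
\end{proposition}

\begin{proof}
First let $\sigma\in\{\KK,\WF\}$. Take $w<_p z$ such that each $i\in\Delta=\Delta(w,z)$ fails some $\sigma$-test $(s_i,r_i)$, and put $\theta_i=A^{s_i}(w[i:r_i])(i)$. By monotonicity, $A^{s_i}(z[i:r_i])(i)$ is strictly above $\theta_i$ if $s_i=1$, and strictly below it if $s_i=2$.

For $i\notin\Delta$, let $L'_i$ have a single element, which $c_i^s$ maps to $w^s(i)$. For $i\in\Delta$, let $L'_i$ be the chain $\{0,1,2,3\}$, with
\[
\begin{array}{c|cccc}
 &0&1&2&3\\ \hline
c_i^1&w^1(i)&z^1(i)&z^1(i)&z^1(i)\\
c_i^2&z^2(i)&z^2(i)&r_i^2&w^2(i)
\end{array}
\]
For $i\in\Delta$ and $u(i)=(k,l)$, define $B(u)(i)=(k',l')$ as follows.
\begin{itemize}
\item If $s_i=1$, then $k'=0$ if $A^1(c(u))(i)\le\theta_i$, and $k'=1$ otherwise. Moreover, $l'=3$ if $k=0$, and $l'=1$ otherwise.
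\item If $s_i=2$, then $k'=0$ if $l=3$, and $k'=1$ otherwise. Moreover, $l'=1$ if $k\ge1$; $l'=3$ if $k=0$ and $A^2(c(u))(i)\ge\theta_i$; and $l'=2$ otherwise.
\end{itemize}
As $u$ becomes more precise, $k'$ can only increase and $l'$ can only decrease. So $B$ is a variant of $A$. Let $w'$ take the value $(0,3)$ throughout $\Delta$, and $z'$ the value $(1,1)$. Then $c(w')=w$ and $c(z')=z$. Since $B$ has only one $\sigma$-fixpoint, it suffices to show that both $w'$ and $z'$ are local $\sigma$-fixpoints. Fix $i\in\Delta$.

Consider $E=B_i^{w'}$. We have $E^1(0,3)=0$. The operator $E^2(0,\cdot)$ has values in $\{2,3\}$ and maps $2$ to $3$, so its least fixpoint is $3$. Thus the least precise pair $(0,3)$ is stable for $E$, and it equals both $\KK(E)$ and $\WF(E)$.

Consider $F=B_i^{z'}$. If $s_i=1$, then $r_i=w(i)$, so $F^1$ is constantly $1$ and $(1,1)$ is the only fixpoint of $F$. If $s_i=2$, then $(1,1)$ is the only fixpoint with upper bound at most $2$. As $F^2(0,2)=2$, the pair $\C_F(0,3)$ has upper bound at most $2$, and hence so does $\WF(F)$. If $\sigma=\KK$, then $c_i^2(2)=c_i^2(3)$, so that $F^2(0,3)=2$ and $\KK(F)$ has upper bound at most $2$. In all cases, the $\sigma$-fixpoint of $F$ is $(1,1)$.

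Now let $\sigma=\ST$, and suppose that $x<x'$ violate the separability of $A^1(\cdot,y)$. For $i\in\Delta(x,x')$, let $L'_i=\{0,1\}$, with $c_i^1(0)=x(i)$ and $c_i^1(1)=x'(i)$. For other $i$, let $L'_i$ have one element, which $c_i^1$ maps to $x(i)$. Let each $c_i^2$ be constantly $y(i)$. Define $B^2(u)=\top$ and, for $i\in\Delta(x,x')$, let $B^1(u)(i)=0$ iff $A^1(c(u))(i)\le A^1(x,y)(i)$. For these $i$, the component of $B$ at $(\top,\top)$ is constantly $(1,1)$. So $(\top,\top)$ is locally stable. It is not stable, since $B^1(\bot,\top)=\bot$. If instead some $A^2(x,\cdot)$ is not separable, exchange the roles of the two bounds.
\end{proof}

Separability compares points that may differ at many indices. For finite $I$, changes at one index suffice to detect its failure.

\begin{definition}
A \emph{cycle} of $A$ at a point $e\in L^2$ consists of a finite set $C\subseteq I$ with $|C|\ge2$, a cyclic permutation $i\mapsto i^+$ of $C$, and elements $s_i\in\{1,2\}$ and $d_i\in L_i^2$ for $i\in C$, such that for all $i\in C$ and $j=i^+$,
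\[
A^{s_j}(e[i:d_i])(j)\ne A^{s_j}(e)(j).
\]
We say that $d_i$ \emph{refines} if $d_i>_p e(i)$. It \emph{raises bound $s$} if $d_i^s>e^s(i)$ and its other bound is that of $e(i)$. The cycle is
\begin{itemize}
\item a \emph{$\KK$-cycle} if every $d_i$ refines;
\item an \emph{$\ST$-cycle} if, for some $s$, every $s_i$ equals $s$ and every $d_i$ raises bound $s$;
\item a \emph{$\WF$-cycle} if, for every $i$, either $d_i$ refines, or $s_i=2$ and $d_i$ raises bound~$2$.
\end{itemize}
\end{definition}

We can now state our first main result.

\begin{theorem}\label{th:A}
Let $A$ be an approximation on $L^2$, where $L=\bigotimes_{i\in I}L_i$ is a product of complete lattices, and let $\sigma\in\{\KK,\ST,\WF\}$. The following are equivalent:
\begin{enumerate}
\item[(a)] $A$ is $\sigma$-separable;
\item[(b)] $A$ and all its variants $\sigma$-split over the singletons of $I$.
\end{enumerate}
If $I$ is finite, they are also equivalent to:
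\begin{enumerate}
\item[(c)] $A$ has no $\sigma$-cycle at any point.
\end{enumerate}
\end{theorem}

\begin{proof}
Propositions~\ref{pr:suff}, \ref{pr:var} and~\ref{pr:nec} show that (a) and (b) are equivalent. To relate (a) and (c), first let $\sigma\in\{\KK,\WF\}$.

Given a $\sigma$-cycle at $e$, let $w$ and $z$ agree with $e$ outside $C$. For $i\in C$, let $w(i)$ be the less precise and $z(i)$ the more precise of $e(i)$ and $d_i$. Then $\Delta(w,z)=C$, and $(s_j,e(j))$ is a $\sigma$-test at each $j\in C$. If $j=i^+$, both $e$ and $e[i:d_i]$ lie between $w[j:e(j)]$ and $z[j:e(j)]$. Since $A^{s_j}(\cdot)(j)$ distinguishes the former two points, monotonicity implies that it distinguishes the latter two. So each $j\in C$ fails a test, and (a) is false.

Conversely, suppose that each $i\in\Delta(w,z)$ fails a $\sigma$-test $(s_i,r_i)$. Apply Proposition~\ref{pr:cyc} to the maps $g_i=A^{s_i}(\cdot)(i)$, reversing the order of the codomain if $s_i=2$. This gives a cycle with $e(i)=r_i$ and $d_i\in\{w(i),z(i)\}$, where necessarily $d_i\ne r_i$. If $d_i=z(i)$, then $d_i$ refines. If $d_i=w(i)$, then $r_i\ne w(i)$, so $\sigma=\WF$, $s_i=2$, and $d_i$ raises bound $2$. Hence this is a $\sigma$-cycle.

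Now let $\sigma=\ST$. We treat lower bounds; upper bounds are similar. Given an $\ST$-cycle with $s=1$, put $x=e^1$ and obtain $x'$ from $x$ by substituting $d_i^1$ at each $i\in C$. Then $x\le x[i:d_i^1]\le x'[i^+:x(i^+)]$ for all $i\in C$, so $x<x'$ violate the separability of $A^1(\cdot,e^2)$. Conversely, if $x<x'$ violate the separability of $A^1(\cdot,y)$, apply Proposition~\ref{pr:cyc} with $g_i=A^1(\cdot,y)(i)$ and $r_i=x(i)$. Each resulting $d_i$ must be $x'(i)$. Adding the upper bound $y$ gives an $\ST$-cycle.
\end{proof}

Finiteness is needed for (c), as an example of \citet{VGD} shows. On $\{0,1\}^{\mathbb Z}$, let $A(z)(n)=z(n-1)$. There are no cycles, but for each $\sigma$, the pair $(\top,\top)$ is a local $\sigma$-fixpoint and not a $\sigma$-fixpoint.

If the aim is only to construct the well-founded fixpoint, $\ST$-separability is already enough. Define $W(z)(i)=\WF(A_i^z)$.

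\begin{corollary}\label{cor:iter}
The operator $W$ is $\le_p$-monotone. If $A$ $\ST$-splits, then $\WF(A)=\lfp(W)$. If $A$ $\WF$-splits, then $\WF(A)$ is the only fixpoint of $W$.
\end{corollary}

\begin{proof}
If $w\le_p z$, then $A_i^w\le_p A_i^z$ pointwise. The same then holds for $\C_{A_i^w}$ and $\C_{A_i^z}$, and hence for their least fixpoints. The fixpoints of $W$ are the local $\WF$-fixpoints, and $\WF(A)$ is among them by Proposition~\ref{pr:down}. If $A$ $\ST$-splits, they are all stable, so $\WF(A)$ is the least.
\end{proof}

\subsection{Approximations on powerset lattices}\label{sec:pow}

Theorem~\ref{th:A} allows arbitrary changes inside a module. If we know how individual atoms depend on each other, and are interested only in consistent pairs, more cycles become harmless. In this section, $L=2^\Sigma$ is the product of one two-element lattice for each atom of a set $\Sigma$, and $\M$ is any cover of $\Sigma$.

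A \emph{literal} is an atom $p$ or a negative literal $\neg p$, and $\bar\ell$ denotes the complement of a literal $\ell$. We identify a pair $(X,Y)$ with the set of literals $X\cup\{\neg p\mid p\notin Y\}$. The order $\le_p$ then becomes inclusion, and a pair is consistent iff it contains no two complementary literals.

A \emph{signed graph} $G$ on $\Sigma$ is a set of directed edges, each marked positive or negative. Loops and parallel edges of opposite signs are allowed. It induces a graph $\hat G$ on the literals. A positive edge from $p$ to $q$ gives the edges $p\to q$ and $\neg p\to\neg q$, and a negative one gives $\neg p\to q$ and $p\to\neg q$. An approximation $A$ \emph{respects} $G$ if whether $\ell\in A(u)$ depends only on which $\hat G$-predecessors of $\ell$ belong to $u$.

The \emph{ancestors} of a vertex in a graph are the vertices from which it can be reached, itself included. A set of literals \emph{lies in} a module if all its atoms belong to that module.

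\begin{definition}
A \emph{knot} is a non-empty subgraph $H$ of $\hat G$, not necessarily induced, such that its vertex set is consistent and, for each vertex, the set of its ancestors in $H$ lies in no module. A knot is \emph{positive} if all its vertices are atoms. It is \emph{founded} if it has no infinite walk $\ell_0\leftarrow\ell_1\leftarrow\cdots$ consisting of negative literals only, where repetitions are allowed.
\end{definition}

Every positive knot is founded. We say that $A$ $\sigma$-splits \emph{on consistent pairs} if a consistent pair is a $\sigma$-fixpoint iff it is a local $\sigma$-fixpoint.

\begin{proposition}\label{pr:noknot}
Let $A$ respect $G$. If there is no knot, $A$ $\KK$-splits on consistent pairs. If there is no positive knot, $A$ $\ST$-splits. If there is no founded knot, $A$ $\WF$-splits on consistent pairs.
\end{proposition}

\begin{proof}
By Proposition~\ref{pr:down}, we only need to pass from local to global fixpoints. We use the following observation. Let $w\subseteq z$ be fixpoints of $A$, let $D=z\setminus w$, and let $T\subseteq D$.
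\begin{itemize}
\item[$(*)$] If $\ell\in T$ and every $\hat G$-predecessor of $\ell$ in $D$ belongs to $T$, then $\ell\notin A(z\setminus T)$.
\end{itemize}
Indeed, $z\setminus T$ and $w$ contain the same predecessors of $\ell$, and $\ell\notin A(w)$.

\emph{Kripke-Kleene fixpoints.} Let $z$ be a consistent local $\KK$-fixpoint and $w=\KK(A)$. Suppose that $D=z\setminus w$ is non-empty. The subgraph of $\hat G$ induced on $D$ is not a knot, so the set $T$ of ancestors of one of its vertices lies in a module $M$. Put $u=z\setminus T$. By $(*)$ and $A(u)\subseteq A(z)=z$, we have $A(u)\subseteq u$. So $u|_M$ is a prefixpoint of $A_M^z$ strictly below $z|_M$, a contradiction.

\emph{Stable fixpoints.} Let $O$ be $A^1(\cdot,Y)$ or $A^2(X,\cdot)$. Whether $q\in O(Z)$ depends only on those atoms of $Z$ that have a positive edge to $q$. The subgraph of $\hat G$ induced on a set of atoms consists of the positive edges between them, and is not a knot. So the preceding argument, applied to $O$ and sets of atoms, shows that every locally least fixpoint of $O$ is least.

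\emph{Well-founded fixpoints.} Let $z$ be a consistent local $\WF$-fixpoint. There is no positive knot, so $z$ is stable and $w=\WF(A)\subseteq z$. Suppose that $D=z\setminus w$ is non-empty. Let $(Y_\alpha)$ be the iteration of $A^2(w^1,\cdot)$ from $\emptyset$, whose limit is $w^2$. For $q\in w^2$, let $\rho(q)$ be the least $\alpha$ with $q\in Y_{\alpha+1}$. Note that $\neg q\in D$ iff $q\in w^2\setminus z^2$.

Obtain $H$ from the subgraph induced on $D$ by deleting all edges $\neg p\to\neg q$ with $\rho(p)\ge\rho(q)$. If $H$ were a knot, it would be founded. So the set $T$ of ancestors in $H$ of some vertex lies in a module $M$. Put $u=z\setminus T$ and $F=A_M^z$. No edges into atoms were deleted, so $(*)$ gives $F^1(u|_M)\subseteq u^1|_M$. Let
\[
t=\lfp(F^2(u^1|_M,\cdot))\qquad\text{and}\qquad S=z^2[M:t].
\]
Since $u^1\subseteq z^1$ and $z|_M$ is stable for $F$, we have $z^2\subseteq S$.

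We claim that $q\in S$ whenever $\neg q\in T$, and prove this by induction on $\rho(q)$. Compare the pairs $v=(u^1,S)$ and $v'=(w^1,Y_{\rho(q)})$. Each $\hat G$-predecessor of $\neg q$ that belongs to $v$ also belongs to $v'$:
\begin{itemize}
\item If it is an atom, it belongs to $z\setminus T$. It cannot belong to $D$, for then it would be in $T$. So it belongs to $w^1$.
\item If it is $\neg p$, then $p\notin S$. Were $p\in Y_{\rho(q)}$, we would have $\neg p\in D$ and $\rho(p)<\rho(q)$. Then $\neg p\in T$, and the induction hypothesis would give $p\in S$. So $p\notin Y_{\rho(q)}$.
\end{itemize}
By definition of $\rho$, we have $\neg q\notin A(v')$. As $A$ is monotone and respects $G$, also $\neg q\notin A(v)$. This means that $q\in A^2(u^1,S)|_M=t$, which proves the claim.

It follows that $u^2|_M\subseteq t$. By \eqref{eq:rule}, $\WF(F)\le_p u|_M<_p z|_M$, a contradiction.
\end{proof}

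Each of these three conditions is necessary, even for symmetric approximations and exact pairs.

\begin{proposition}\label{pr:knot}
If there is a knot, then there are a symmetric approximation $A$ respecting $G$ and an exact pair $z\ne\KK(A)$ that is a local $\sigma$-fixpoint for all three $\sigma$. If there is a positive knot, they can be chosen such that $z$ is not stable. If there is a founded knot, they can be chosen such that $z\ne\WF(A)$.
\end{proposition}

\begin{proof}
Let $H$ be a knot with vertex set $D$, and let $\pr(\ell)$ be the set of predecessors of $\ell$ in $H$. This set is non-empty, because $\M$ is a cover. Let $Y$ be the set of atoms occurring in $D$, and let $N=\{\neg q\mid q\notin Y\}$, which is the pair $(\emptyset,Y)$. Define
\[
A(u)=N\ \cup\ \{\ell\in D\mid k\in u\text{ for some }k\in\pr(\ell)\}\ \cup\ \{\bar\ell\mid \ell\in D,\ \bar k\in u\text{ for all }k\in\pr(\ell)\}.
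\]
This operator is monotone and respects $G$. It is symmetric, because it commutes with the map $u\mapsto\{\ell\mid\bar\ell\notin u\}$, which exchanges the two bounds. Both $N$ and the exact pair $z=D\cup N$ are fixpoints of $A$. Hence $z\ne\KK(A)$.

Let $M\in\M$ and $F=A_M^z$. The set $z[M:\KK(F)]\subseteq z$ contains $N$ and all vertices of $H$ whose atom is outside $M$. With each vertex, it also contains its successors in $H$. Every vertex has an ancestor whose atom is outside $M$, so this set is $z$. Thus $\KK(F)=z|_M$.

Write $z|_M=(X,X)$ and let $X'=\lfp(F^1(\cdot,X))\subseteq X$. Since $F^2(X',X)\supseteq F^2(X,X)=X$, the pair $(X',X)$ is a prefixpoint of $F$. Hence $X'=X$. As $z$ is exact, $F$ is symmetric, and so $(X,X)$ is stable for $F$. Being the least fixpoint of $F$, it also equals $\WF(F)$. This shows that $z$ is a local $\sigma$-fixpoint for all $\sigma$.

If $H$ is positive, then $z=(Y,Y)$ and $A^1(\emptyset,Y)=\emptyset$, so $z$ is not stable.

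Finally, let $H$ be founded. If all ancestors of some vertex are atoms, they form a positive knot, and we use that knot instead. So assume that every vertex has a negative ancestor. Let $t=\lfp(A^2(\emptyset,\cdot))$ and $v=(\emptyset,t)$. Then $v$ contains only negative literals, and $v\subseteq A(v)$. A vertex of $H$ in $v$ would have a predecessor in $v$, and repeating this would contradict foundedness. If $q$ is a positive vertex with $\neg q\in v$, then all predecessors of $q$ are atoms $p$ with $\neg p\in v$. Repeating this would show that $q$ has no negative ancestor. So $\neg q\notin v$ for all $q\in Y$, that is, $Y\subseteq t$. By \eqref{eq:rule}, $\WF(A)\le_p N<_p z$.
\end{proof}

Together, these two propositions give our second main result.

\begin{theorem}\label{th:B}
Let $G$ be a signed graph on a set $\Sigma$, and let $\M$ be a cover of $\Sigma$. All approximations on $(2^\Sigma)^2$ that respect $G$
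\begin{enumerate}
\item $\ST$-split over $\M$ iff there is no positive knot;
\item $\WF$-split over $\M$ on consistent pairs iff there is no founded knot;
\item $\KK$-split over $\M$ on consistent pairs iff there is no knot.
\end{enumerate}
The same equivalences hold if only symmetric approximations are considered.
\end{theorem}

The three conditions are different. Two atoms in separate modules, with negative edges in both directions, give a founded knot but no positive one. For the last two conditions, consider the graph
\[
b\ \overset{+}{\longleftrightarrow}\ a\ \overset{-}{\longleftrightarrow}\ c\ \overset{+}{\longleftrightarrow}\ d
\]
with modules $\{a,b,c\}$ and $\{a,c,d\}$. The literals $a,b,\neg c,\neg d$ induce a knot. Now, an initial strongly connected component of any knot must mention both $b$ and $d$, and must therefore use all six edges. In it, $a$ and $c$ occur with opposite signs, so one of the two positive cycles runs through negative literals. Hence no knot is founded. The well-founded fixpoint thus always splits on consistent pairs, even though neither module contains the single strongly connected component of $G$.

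For partitions, knots can be replaced by more familiar objects. A \emph{crossing cycle} is a directed cycle of $G$, without repeated atoms, that is not contained in one module. It is \emph{even} if it has an even number of negative edges, possibly zero. A \emph{crossing ray} is an infinite path $p_0\leftarrow p_1\leftarrow\cdots$ of $G$, without repeated atoms, that changes module infinitely often.

\begin{proposition}\label{pr:part}
Let $\M$ be a partition. There is a positive knot iff there is a crossing cycle or crossing ray with only positive edges. There is a knot iff there is a founded knot iff there is an even crossing cycle or a crossing ray.
\end{proposition}

\begin{proof}
In a knot, every vertex has an ancestor in another module. So the knot contains an infinite backward walk that changes module infinitely often. Cut this walk into maximal segments that stay in one module. If two segments share a vertex, some edge between different modules lies on a closed walk, and hence on a simple cycle. Otherwise, shortening each segment to a simple path gives an infinite simple path. By consistency, distinct vertices have distinct atoms, so we obtain a crossing cycle or ray of $G$. The negative edges are exactly those along which the sign of the literal changes. Therefore the cycle is even, and a positive knot yields only positive edges.

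Conversely, an even crossing cycle or a crossing ray has two complementary copies in $\hat G$, and both are knots. If all edges are positive, one of them is positive. If one of them is not founded, it is a cycle of negative literals or a ray whose literals are eventually all negative. The other one is then founded.
\end{proof}

\section{Applications}\label{sec:app}

To apply Theorem~\ref{th:B} to a logic, we need to read off a signed graph from a theory and to describe the components of its approximation. We carry this out for logic programming.

\subsection{Syntax and semantics}

A \emph{normal program} $P$ over $\Sigma$ is a possibly infinite set of rules $q\leftarrow\ell_1,\dots,\ell_n$, with $q$ an atom and each $\ell_k$ a literal. In terms of sets of literals, its approximation $\T_P$ is defined as follows. We have $q\in\T_P(u)$ iff some rule for $q$ has all its body literals in $u$, and $\neg q\in\T_P(u)$ iff each rule for $q$ has a body literal whose complement is in $u$. This approximation is symmetric. Its $\sigma$-fixpoints are the Kripke-Kleene model, the four-valued stable models and the well-founded model of $P$ \citep{DMT}. The consistent pairs are the three-valued interpretations.

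The \emph{dependency graph} of $P$ has a positive edge from $p$ to $q$ if $p$ is a body literal of a rule for $q$, and a negative edge if $\neg p$ is. Clearly, $\T_P$ respects this graph.

\subsection{Splitting}

The component $(\T_P)_M^z$ is computed from the rules with head in $M$, by evaluating all literals outside $M$ in $z$. A local $\sigma$-fixpoint is thus an interpretation in which each module is a model of its own rules, given the other modules.

\begin{theorem}\label{th:lp}
Let $G$ be a signed graph and $\M$ a partition of $\Sigma$. Consider all normal programs whose dependency graph is contained in $G$.
\begin{enumerate}
\item The four-valued stable models of each such program are its local stable models iff $G$ has no crossing cycle or crossing ray with only positive edges.
\item The well-founded model of each such program is its only three-valued local well-founded model iff $G$ has no even crossing cycle and no crossing ray. The same holds for the Kripke-Kleene model.
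\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{th:B} and Proposition~\ref{pr:part}. For necessity, take the knot that Proposition~\ref{pr:part} obtains from a cycle or ray. Each of its vertices has exactly one predecessor. The approximation built in Proposition~\ref{pr:knot} is then $\T_P$, where $P$ has a rule $q\leftarrow p$ for each positive edge used and a rule $q\leftarrow\neg p$ for each negative edge used.
\end{proof}

For instance, take the modules $\{p,q\}$ and $\{s\}$ and the program
\[
p\leftarrow q.\qquad q\leftarrow p.\qquad p\leftarrow\neg s.\qquad s\leftarrow q.
\]
Its dependency graph is strongly connected, so it has no non-trivial stratification. However, its only crossing cycle is odd. If $s$ is true, the well-founded model of the first module makes $p$ and $q$ false, and the second module then makes $s$ false. Assuming that $s$ is false leads to a conflict in the same way. If $s$ is undefined, so are $p$ and $q$, and the two modules agree. This is the only three-valued local well-founded model, as the theorem predicts. If we replace the last rule by $s\leftarrow\neg q$, the crossing cycle becomes even and all three values of $s$ lead to agreement. The stable models still split, and by Corollary~\ref{cor:iter} the well-founded model is the least precise solution.

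For finite graphs, the first condition of Theorem~\ref{th:lp} can be checked in linear time, by computing the strongly connected components of the positive edges. The second is harder.

\begin{proposition}
For finite $G$ and a partition into two modules, deciding the second condition of Theorem~\ref{th:lp} is coNP-complete.
\end{proposition}

\begin{proof}
An even crossing cycle certifies that the condition fails. For hardness, we use the NP-complete problem of deciding whether a directed graph has vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$, for four given distinct vertices \citep{FHW}. Make all edges of the graph positive and put all its vertices in one module. Add a new atom $m$ as the second module, a positive edge $t_2\to m$, and negative edges $m\to s_1$ and $t_1\to s_2$. An even crossing cycle passes through $m$, and hence uses both negative edges. So it exists iff the two disjoint paths do.
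\end{proof}

\subsection{Related work}

The splitting set theorem of \citet{LT} and its algebraic form in \citet{VGD} exclude all crossing cycles and rays. \citet{DT} allow inductive definitions to depend on each other, provided that their ground atoms admit a suitable well-founded preorder in which mutually dependent atoms belong to one definition. For the grounded semantics of argumentation frameworks, \citet{Bar} show that decomposition fails for arbitrary partitions and holds for partitions into unions of strongly connected components. The second part of Theorem~\ref{th:lp} allows a strongly connected component of ground atoms to be cut, and says exactly which cuts are safe.

The closest predecessors of the first part are the module theorem of \citet{OJ} and the symmetric splitting theorems of \citet{FLLP} and \citet{HL}. For two-valued stable models and two modules, its sufficiency direction is contained in the last of these. The use of infinite walks and of a set of ancestors inside one module is also taken from that paper. These works cover syntax that we do not treat, such as disjunctive heads in the latter two. In turn, Theorem~\ref{th:B} covers all approximations on powersets, arbitrary covers, and Kripke-Kleene and well-founded fixpoints, and it includes converses.

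Even cycles are known to be necessary for a finite program to have several regular models \citep{YY,TBSF}. The idea of characterizing the graphs that guarantee a semantic property for all programs with that graph appears in \citet{PY}, for the existence of total models. Finally, condition (c) of Theorem~\ref{th:A} is inspired by the local interaction graphs of Boolean networks. \citet{SD} and \citet{RRT} give conditions on these graphs for uniqueness of fixpoints, and \citet{Ric} gives characterizations by forbidden subnetworks. In our setting, modules are arbitrary complete lattices with arbitrary internal recursion, and the operator may have many fixpoints.

\section{Conclusion}

The splitting theorem for approximations does not require an order on the modules. On products of complete lattices, it holds under separability, and this is the weakest sufficient hypothesis that is preserved when modules are rewritten internally. On powerset lattices, three kinds of knot determine exactly which dependency graphs guarantee splitting, with Kripke-Kleene and well-founded fixpoints considered on consistent pairs. For normal programs, this shows that the three-valued well-founded semantics can be split across odd cycles. We have not considered lattices that are not products, such as those of auto-epistemic logic, or the non-deterministic operators needed for disjunctive programs. Finding exact conditions in those settings remains to be done.

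\end{document}
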